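\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}

\begin{document}

\title{Separating state dependence from unobserved heterogeneity and
nonignorable attrition\\ in panel logit models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The quadratic exponential model used to approximate the dynamic
logit model is the exact distribution of the complete records of a panel with
no state dependence, in which drop-out depends on whether the subject changes
state. We show that true state dependence can nevertheless be separated from
attrition and fixed effects together. Each subject may have his own unknown
probability of completing the panel, provided that it depends on the responses
only through the numbers of transitions of each type. Suppose that the
covariates are strictly exogenous and continuous, have a nonzero effect and
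satisfy an overlap condition, and that informative subjects are not
vanishingly rare. Then six occasions after the initial one give a
$\sqrt n$-consistent, asymptotically Normal estimator whenever the state
dependence is nonzero. With five occasions, no estimator attains this rate
locally uniformly. When the state dependence may approach zero, the minimax
rate is $n^{-1/4}$ for every fixed number of occasions from six on. For longer
panels, under further nondegeneracy conditions, we also give identification
results that cover time dummies and models without a logit link.
\end{abstract}

\section{Introduction}
People who are unemployed, ill or poor in one year tend to be so in the next.
Since Heckman (1981), a main use of panel data has been to decide how much of
this persistence is caused by the earlier experience ({\em true state
dependence}) and how much reflects permanent differences between people. There
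is a third explanation. Subjects whose circumstances change are harder to keep
in a survey (Fitzgerald, Gottschalk \& Moffitt, 1998), so the records that
remain may look more persistent than the population is.

For the dynamic logit model with fixed effects, much is known about separating
the first two explanations. Chamberlain (1985) and Honor\'e \& Kyriazidou
(2000) used conditional likelihoods. Bartolucci \& Nigro (2007, 2012) replaced
the model with a quadratic exponential approximation, in which the total score
is sufficient for the fixed effect. Exact moment conditions, of the kind
studied by Bonhomme (2012), were later found by Kitazawa (2022) and Honor\'e
\& Weidner (2025). They give $\sqrt n$-consistent estimators with three
occasions after the initial one; see also Dobronyi et al.\ (2021), Dano (2023)
and Dano, Honor\'e \& Weidner (2026). These methods are designed for data in
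which, given the covariates and the fixed effect, being observed is unrelated
to the responses.

Attrition that depends on the responses is usually handled with a parametric
drop-out model (Diggle \& Kenward, 1994) or a refreshment sample (Hirano et
al., 2001). The work closest to ours concerns the {\em static} logit model.
Rathouz (2004) studied its conditional likelihood under drop-out at random,
and Skrondal \& Rabe-Hesketh (2014) showed that conditioning protects against
several nonignorable mechanisms. The dynamic model poses a new difficulty. The
statistics on which one must condition to remove attrition are the very ones
that are normally used to measure state dependence.

Our starting point is the approximation of Bartolucci \& Nigro (2007). We
observe that their approximating model is exactly a static logit model subject
to attrition. The accuracy they found therefore means that state dependence
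and attrition are nearly indistinguishable, and that any information
separating them must lie in the approximation error.

We show that this error identifies the state dependence parameter. We let the
probability of completing the panel be an arbitrary positive subject-specific
function of the transition counts. For given regression coefficients, an exact
identity among five response configurations then yields the parameter in
closed form. With continuous covariates, and under the conditions of Section
4, this leads to a $\sqrt n$-consistent estimator from six occasions when the
state dependence is nonzero. The same estimator converges at rate $n^{-1/4}$
uniformly over a range of values that includes zero. Neither the number six
nor the exponent $1/4$ can be improved, in the sense of uniform convergence.
This is so even if attrition has a simple Markov form and the incomplete
records are also used.

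No variable that shifts attrition without shifting the response is needed.
Identification comes from the opposite restriction: the timing of the
covariates does not alter the relative retention of different transitions.
Restrictions of this type have been used for cross-sections (D'Haultf\oe
uille, 2010). Here both the response and the attrition mechanism vary across
subjects in an unknown way.

Section 2 sets out the model and Section 3 derives the identity. The estimator
is studied in Section 4 and the lower bounds are given in Section 5. Section 6
deals with time dummies, more general attrition and models without a logit
link, and Section 7 concludes. Proofs are in the Appendix.

\section{Dynamic logit models with attrition}
We first state the assumptions and then show how attrition affects the usual
conditional estimators.

\subsection{Basic assumptions}
There are $n$ independent and identically distributed subjects, whose index
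$i$ is omitted when possible. Each has an initial observation $y_0$, binary
responses $y=(y_1,\ldots,y_T)$, strictly exogenous covariates
$X=(x_1,\ldots,x_T)$ with $x_t\in\mathbb R^k$, and an unobserved type $\omega$
that includes a real intercept $\alpha$. With $\Lambda(u)=e^u/(1+e^u)$,
\begin{equation}
P(y_t=1\mid\omega,X,y_0,\ldots,y_{t-1})
=\Lambda(\alpha+x_t'\beta+\gamma y_{t-1}).\label{model}
\end{equation}
The structural parameter is $\theta=(\beta',\gamma)'$.

Let $N_{jl}$ be the number of $t\in\{1,\ldots,T\}$ with
$(y_{t-1},y_t)=(j,l)$, and let $N=N(y)$ collect these four {\em transition
counts}. Let $R=1$ if the record is complete and $R=0$ otherwise. We assume
\begin{equation}
P(R=1\mid y,\omega,X,y_0)=\pi(N(y)),\label{sel}
\end{equation}
where the function $\pi$, with values in $(0,1]$, is itself part of $\omega$.
The distribution of $\omega$ given $(X,y_0)$ is unspecified. Thus $\pi$ may
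depend in any way on the intercept, the covariates, the initial observation
and other unobservables.

The leading example is {\em Markov attrition}. A subject who is still in the
panel at occasion $t-1$ is observed at occasion $t$ with probability
$h_{y_{t-1}y_t}$, and otherwise leaves for good. The four probabilities
$h_{jl}$ are subject-specific, and $\pi(N)=h^N=\prod_{j,l}h_{jl}^{N_{jl}}$.
Drop-out then depends on a response that is never recorded. Assumption
(\ref{sel}) still holds if the retention probabilities are multiplied by
arbitrary factors, specific to subject and occasion, that do not involve $y$.
It also covers samples stratified on the total score
$y_+=\sum_ty_t=N_{01}+N_{11}$.

\subsection{Conditional inference under attrition}
Take $T=3$ and Markov attrition with common probabilities $h_{jl}$. Among
complete records with $x_2=x_3$ and given $(y_0,y_3)$, the log-odds of
$(y_1,y_2)=(1,0)$ against $(0,1)$ is
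\[
(x_1-x_2)'\beta+(y_0-y_3)
\Big(\gamma+\log\frac{h_{00}h_{11}}{h_{01}h_{10}}\Big).
\]
The likelihoods of Chamberlain (1985) and Honor\'e \& Kyriazidou (2000)
therefore estimate the quantity in large parentheses in place of $\gamma$. If
90\% of those who keep their state and 70\% of those who change it are
retained, the bias is about $0.5$. This equals the whole state dependence
effect in the benchmark design of Bartolucci \& Nigro (2007).

\section{Proposed approach}
\subsection{The quadratic exponential model as a model of attrition}
With $y_*=\sum_ty_{t-1}$, the basic approximating model of Bartolucci \& Nigro
(2007) is
\begin{equation}
p^*(y\mid\alpha,X,y_0)\propto
\exp\Big(\alpha y_++\sum_ty_tx_t'\beta+\gamma(N_{11}-y_*/2)\Big).\label{qe}
\end{equation}

\begin{theo}
Consider a logit model with intercept $\alpha+\gamma/2$, slope $\beta$ and no
state dependence, subject to Markov attrition with $h_{00}=h_{11}$ and
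$h_{01}=h_{10}=e^{-\gamma/2}h_{00}$. The distribution of $y$ given
$(R=1,\omega,X,y_0)$ is exactly (\ref{qe}).
\end{theo}

To see what the approximation leaves out, put
\[
A=e^\alpha,\quad c=e^\gamma,\quad b_t=e^{x_t'\beta},\quad a_t=b_{t+1},\quad
r_t=\frac{1+Aa_t}{1+Aca_t}.
\]
Multiplying the probabilities in (\ref{model}) and (\ref{sel}) gives
\begin{equation}
P(y,R=1\mid\omega,X,y_0)
=C(N)\prod_{t=1}^Tb_t^{y_t}\prod_{t=1}^{T-1}r_t^{y_t},\qquad
C(N)=\frac{\pi(N)A^{y_+}c^{N_{11}}}
{(1+Ab_1c^{y_0})\prod_{t=2}^T(1+Ab_t)}.\label{fact}
\end{equation}
The term $c^{N_{11}}$ is confounded with $\pi(N)$. Among configurations with
the same counts, $\gamma$ appears only through the factors $r_t$. Model
(\ref{qe}) replaces each of them with the constant $c^{-1/2}$. They involve
the fixed effect, which must therefore be eliminated a second time.

\subsection{An exact identity given the transition counts}
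Let $T\ge6$ and consider the following values of $(y_0,\ldots,y_6)$. Each is
labelled by the two occasions in $\{1,2,3,5\}$ at which the response is 1.
\begin{center}
\begin{tabular}{lccccc}\hline
label & 12 & 15 & 23 & 25 & 35\\
configuration & 0110001 & 0100011 & 0011001 & 0010011 & 0001011\\ \hline
\end{tabular}
\end{center}
All five have transition counts $(N_{00},N_{01},N_{10},N_{11})=(2,2,1,1)$ over
these occasions. Let $I_{st}=I_{ts}$ equal $1/(b_sb_t)$ if $R=1$ and the
record starts with configuration $st$, and 0 otherwise. Define
\begin{gather*}
U=I_{12}-I_{15}-I_{23}+I_{35},\qquad V=L_3-L_1,\\
L_p=a_p\left(\frac{I_{p2}-I_{25}}{a_p-a_5}
-\frac{I_{p5}-I_{25}}{a_p-a_2}\right),\quad p=1,3,\\
\Delta=(a_1-a_2)(a_1-a_5)(a_3-a_2)(a_3-a_5).
\end{gather*}
These quantities depend only on the data and on $\beta$.

\begin{theo}
Assume (\ref{model}), (\ref{sel}) and $T\ge6$. There is $w=w(\omega,X)>0$ such
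that $E(I_{st}\mid\omega,X,y_0=0)=wr_sr_t$ for all five labels. Moreover, if
$\Delta\ne0$,
\[
E(U\mid\omega,X,y_0=0)=(c-1)^2w\phi,\qquad
E(V\mid\omega,X,y_0=0)=(c-1)w\phi,
\]
where
\[
\phi=\frac{A^2(a_1-a_3)(a_2-a_5)}{\prod_{t\in\{1,2,3,5\}}(1+Aca_t)}.
\]
\end{theo}

The two expectations share the unknown factor $w\phi$, whose sign is
determined by $X$ and $\beta$. Suitable weights make this factor nonnegative
for every subject. For $\gamma\ne0$, this expresses $e^\gamma-1$ as a ratio of
two population means.

The product $\Delta V$ is a polynomial in the $a_t$ and $I_{st}$, and we use
this polynomial also when $\Delta=0$. By continuity, $\Delta[U-(c-1)V]$ has
conditional mean zero for every $X$.

\section{Exact conditional inference}
Fix a closed box $B\subset\mathbb R^{kT}$ whose interior contains a point with
$x_2=x_3$. For a constant $K>1$, let $\mathcal P$ be the class of
distributions that satisfy (\ref{model}), (\ref{sel}) and the following
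conditions.
\begin{enumerate}
\item[(C1)] On $B$, the measure $P(X\in\cdot\,,\,y_0=0)$ has a Lebesgue
density between $1/K$ and $K$.
\item[(C2)] For almost every $X\in B$,
$P(|\alpha|\le K,\ \min_N\pi(N)\ge1/K\mid X,y_0=0)\ge1/K$.
\item[(C3)] $1/K\le\|\beta\|\le K$ and $|\gamma|\le K$.
\end{enumerate}
Condition (C1) is an overlap condition like that of Honor\'e \& Kyriazidou
(2000). It excludes time dummies, which are treated in Section 6.1. Condition
(C2) asks that some fraction of the subjects be informative. The distribution
of $\omega$ need not vary smoothly with $X$. The requirement $\beta\ne0$ is
natural, because with $\beta=0$ the right side of (\ref{fact}) depends on $y$
only through $N$.

\subsection{Computing the estimator}
Put
\[
m(\theta)=1\{X\in B\}\,\Delta\,[U-(c-1)V],\qquad
W=1\{X\in B\}\,\Delta^2(a_1-a_3)(a_2-a_5),
\]
and $\mathcal K(X,\tilde X)=\exp(-\|X-\tilde X\|^2/2)$. The estimator uses
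only complete records and does not require $K$ to be known.
\begin{enumerate}
\item Let $\sigma_n=n^{-1/(4k)}$. Keep the complete records with $X\in B$,
$\|x_2-x_3\|\le\sigma_n$, $y_0=y_3=0$ and $y_1+y_2=1$. Let $\tilde\beta$ be
the estimate from the logistic regression of $y_1$ on $x_1-x_2$ without
intercept, or 0 if there is no unique maximizer.
\item Let $\bar U$ and $\bar V$ be the means of $WU$ and $WV$ over the $n$
subjects, evaluated at $\tilde\beta$. Put $\tilde\gamma=\log(1+\bar U/\bar V)$
if $|\bar V|>n^{-1/4}$ and $\bar U/\bar V>-1$. Otherwise put $\tilde\gamma=0$.
\item With $\tilde\theta=(\tilde\beta',\tilde\gamma)'$, let $\hat\theta$
minimize
\[
Q_n(\theta)=n^{-2}\sum_{i,j}m_i(\theta)m_j(\theta)\mathcal K(X_i,X_j)
\quad\mbox{over}\quad\|\theta-\tilde\theta\|\le|\tilde\gamma|/\log n.
\]
\end{enumerate}
The first step is the part of the Honor\'e--Kyriazidou likelihood that
attrition does not affect. The third uses an integrated conditional moment
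criterion (Bierens, 1982) to remove the smoothing error of the first.

\subsection{Asymptotic properties}
At the true parameter, let $\zeta(x)=E[\nabla m\,\mathcal K(X,x)]$,
$H=E[\zeta(X)\nabla m']$ and $\Sigma=E[m^2\zeta(X)\zeta(X)']$.

\begin{theo}
Let $T\ge6$ be fixed.
\begin{itemize}
\item (Normality) For every distribution in $\mathcal P$ with $\gamma\ne0$,
$H$ is positive definite and
$\sqrt n(\hat\theta-\theta)\stackrel d\to\mathcal N(0,H^{-1}\Sigma H^{-1})$.
\item (No state dependence) For every distribution in $\mathcal P$ with
$\gamma=0$, $P(\hat\gamma=0)\to1$.
\item (Uniform rates) $\hat\theta-\theta=O_p(n^{-1/4})$ uniformly over
$\mathcal P$. For each $\delta>0$, $\hat\theta-\theta=O_p(n^{-1/2})$ uniformly
over the members of $\mathcal P$ with $|\gamma|\ge\delta$.
\end{itemize}
\end{theo}

For $\gamma\neq0$, standard errors follow from the sample versions of $H$ and
$\Sigma$. By Theorem 1, data from the quadratic exponential model fall under
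the second statement. The estimator attributes their serial association to
selection.

\section{Limits to the performance of any estimator}
We now restrict the model and give the analyst more data. Fix any distribution
of $(X,y_0)$ under which $X$ is bounded and has a density. Let $\mathcal M$ be
the family of models (\ref{model}) with this distribution and with Markov
attrition, in which $|\alpha|\le1$ and $1/8\le h_{jl}\le3/4$. For every
subject, the analyst sees $X$, $y_0$, the time of drop-out and all responses
before it.

\begin{theo}
Fix $\beta\ne0$.
\begin{enumerate}
\item[(i)] Let $T\le5$, $\gamma\ne0$, and let $d\in\mathbb R^{k+1}$ be a unit
vector. There are $M_n\to\infty$ and members of $\mathcal M$ with parameters
$\theta$ and $\theta+M_nd/\sqrt n$ such that the total variation distance
between the two distributions of the sample tends to zero.
\item[(ii)] For every fixed $T$ there is $\delta>0$ such that, for all large
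$n$ and every estimator $\check\gamma$,
\[
\sup P(|\check\gamma-\gamma|\ge\delta n^{-1/4})\ge1/4.
\]
The supremum is over the members of $\mathcal M$ with slope $\beta$ and
$0<\gamma\le n^{-1/4}$.
\end{enumerate}
\end{theo}

The members of $\mathcal M$ satisfy (C2) for $K\ge8^T$. Theorems 3 and 4
therefore match when $K$ is large enough. Away from $\gamma=0$, six occasions
are necessary and sufficient for uniform $\sqrt n$-consistency, against three
without attrition. Over the whole of $\mathcal P$, the minimax rate for
$\gamma$ is $n^{-1/4}$ for every fixed $T\ge6$.

The slower rate has a simple explanation. To first order, the effect of
$\gamma$ on the factors $r_t$ can be offset by a change in the distribution of
$\omega$. Its size is determined only by terms of order $\gamma^2$.

\section{Extensions}
The two results below concern identification only. We do not claim that their
panel lengths are minimal.

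\subsection{Time dummies and attrition that interacts with the covariates}
Replace (\ref{sel}) with
\begin{equation}
P(R=1\mid y,\omega,X,y_0)=\pi(N(y))\prod_{t=1}^Tg_t(y_{t-1},y_t,X,y_0),
\label{sel2}
\end{equation}
where the $g_t$ are unknown functions with values in $(0,1]$, common to all
subjects. The relative retention of the four transitions may now vary freely
with time and with the covariates. Write $u_t=x_t'\beta$.

\begin{theo}
Assume (\ref{model}), (\ref{sel2}), $T\ge15$ and $\gamma\ne0$. Fix $X$ such
that $u_2,\ldots,u_T$ are distinct and the distribution of $\alpha$ given
$(X,y_0=0)$ has at least five support points. Suppose that another model of
the same form, marked by stars, gives the same distribution of $y$ given
$(R=1,X,y_0=0)$. Then, for one sign $s\in\{-1,1\}$,
\[
\gamma^*=s\gamma,\qquad u_t^*-u_2^*=s(u_t-u_2),\quad t=2,\ldots,T.
\]
If both models satisfy (\ref{sel}), then $s=1$ and the equality also holds for
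$t=1$.
\end{theo}

A single covariate path suffices, so the theorem applies to discrete
covariates and to models with only time dummies. Under (\ref{sel2}) the sign
is ambiguous in general. Reversing the signs of $\alpha$, $\beta$ and $\gamma$
multiplies the probability of a transition $(j,l)$ by $(Ab_tc^j)^{1-2l}$, and
for bounded $\alpha$ this can be absorbed in (\ref{sel2}) up to a constant.
Knowing the sign of one difference $u_t-u_2$ resolves the ambiguity.

\subsection{Categorical responses, more lags and no link function}
Let $y_t\in\{0,\ldots,M-1\}$. Given the past, $X$ and $\omega$, let $y_t$ have
probabilities $p_\omega(l\mid y_{t-q},\ldots,y_{t-1},x_t)>0$, where $p_\omega$
is an arbitrary subject-specific function that does not change over time. Let
the probability of completion be a positive subject-specific function of the
counts of the words $(y_{t-q},\ldots,y_t)$.

Fix two distinct histories $\eta_0,\eta_1$ of length $q$, put $J=2M$, and fix
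covariate values $\xi_0,\ldots,\xi_J$. Let $F_\omega$ be the $J\times J$
matrix with entry $p_\omega(l\mid\eta_e,\xi_j)$ in row $j\in\{1,\ldots,J\}$
and column $(e,l)$. Divide $T=2J(2q+1)$ occasions into two rounds of $J$
blocks, each of length $2q+1$. Let $X^\circ$ equal $\xi_j$ at the centre of
the $j$th block of each round, and $\xi_0$ elsewhere.

\begin{theo}
Suppose that the event that $X=X^\circ$ and the $q$ initial responses are zero
has positive probability, and condition on it. Suppose also that the first
$J-1$ rows of $F_\omega$ are linearly independent with positive probability.
Then the complete records identify
\[
E[v(\omega)\,p_\omega(l\mid\eta_e,\xi_J)],\qquad e=0,1,\quad l=0,\ldots,M-1.
\]
Here $v\ge0$ has mean one, is the same for all $(e,l)$, and is positive
exactly when those rows are independent.
\end{theo}

The difference between $e=1$ and $e=0$ is a convex average of individual
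effects of past responses, free of attrition. Subjects for whom the two
histories give the same probabilities receive zero weight. The theorem shows
that the logit link is not what makes separation possible. The source of
identification is that transition probabilities sum to one at every covariate
value.

\section{Conclusions}
Attrition that depends on changes of state imitates state dependence, and the
quadratic exponential approximation describes the imitation exactly.
Time-varying covariates allow the two to be separated, even when attrition is
subject-specific. Under (C1)--(C3), the price is that six occasions are needed
in place of three, and that weak state dependence can be measured only at rate
$n^{-1/4}$.

The estimator was chosen to establish these rates. It uses few response
configurations, we do not claim that it is efficient, and its finite sample
behaviour has not been studied. Combining all the restrictions implied by
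(\ref{fact}) is a natural next step.

\section*{Appendix}

\noindent{\sc Proof of Theorem 1.} The number of changes of state is
$S=\sum_t(y_t-y_{t-1})^2=y_++y_*-2N_{11}$. The probability of a complete
record is proportional to
$\exp[(\alpha+\gamma/2)y_++\sum_ty_tx_t'\beta-\gamma S/2]$, which is the right
side of (\ref{qe}).\hfill$\Box$\bigskip

\noindent{\sc Proof of Theorem 2.} For a given continuation
$(y_7,\ldots,y_T)$, the five configurations have the same counts and differ
only at occasions $1,2,3,5$. Summing (\ref{fact}) over the continuations gives
the first claim. With $D_t=1+Aca_t$,
\[
r_s-r_t=\frac{(1-c)A(a_s-a_t)}{D_sD_t}.
\]
The conditional mean of $U$ is therefore $w(r_1-r_3)(r_2-r_5)=(c-1)^2w\phi$.
That of $L_p$ is
\[
wa_p\left[\frac{r_2(r_p-r_5)}{a_p-a_5}-\frac{r_5(r_p-r_2)}{a_p-a_2}\right]
=\frac{w(1-c)A^2(a_2-a_5)}{D_2D_5}\cdot\frac{a_p}{D_p}.
\]
Since $a_3/D_3-a_1/D_1=(a_3-a_1)/(D_1D_3)$, the conditional mean of $V$ is
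$(c-1)w\phi$.\hfill$\Box$\bigskip

\noindent{\sc Proof of Theorem 3.} We work along an arbitrary sequence of
members of $\mathcal P$, which gives uniformity. Write $g=|\gamma|$ and
$\sigma=\sigma_n$, and mark trial values by stars. Constants depend only on
$B$, $K$ and $T$.

On $B$, the $b_t$ and $r_t$ are bounded away from 0 and $\infty$, and
$r_s-r_t=O(g)$. Since $wr_sr_tb_sb_t$ is the probability of a configuration,
$w$ is bounded. It is bounded away from zero on the event in (C2). The
functions $WU$, $WV$ and $m$, and their first two derivatives in the
parameter, are bounded on bounded parameter sets. Finally, with
$e_t=\exp[x_t'(\beta-\beta^*)]$,
\begin{equation}
E[I_{st}(\beta^*)\mid\omega,X,y_0=0]=w\,r_se_s\,r_te_t.\label{trial}
\end{equation}

{\em (a) The first step.} By (C1) and (C2), a subject is kept with probability
of exact order $\sigma^k$. The initial segments $0100$ and $0010$ have the
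same counts, so for each $\omega$ their probabilities, jointly with $R=1$, are
in the ratio $b_1r_1/(b_2r_2)$. The derivative of $\log r_t$ with respect to
$\log a_t$ is at most $g/4$ in absolute value. For a kept subject with
covariates $X$, the probability of $y_1=1$ is thus
$\Lambda((x_1-x_2)'\beta+O(g\sigma))$.

Divide the log-likelihood by $n\sigma^k=n^{3/4}$. Its score at $\beta$ has
mean $O(g\sigma)$ and variance $O(n^{-3/4})$. On the unit ball around $\beta$,
minus its Hessian dominates a positive multiple of
$n^{-3/4}\sum(x_1-x_2)(x_1-x_2)'$, the sum being over kept subjects. This
matrix has vanishing variance. Its mean is uniformly positive definite,
because $x_1$ ranges over a box. Concavity gives
\[
\epsilon:=\|\tilde\beta-\beta\|=O_p(g\sigma+n^{-3/8}).
\]

{\em (b) The second step.} Let $\kappa=E[1\{y_0=0\}Ww\phi]$. The integrand is
nonnegative and bounded. The integral of $\Delta^2(a_1-a_3)^2(a_2-a_5)^2$ over
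$B$ is continuous in $\beta$ and positive for $\beta\ne0$. Hence (C1)--(C3)
bound $\kappa$ away from zero.

By (\ref{trial}), the conditional mean of $U(\beta^*)$ is
$w(r_1e_1-r_3e_3)(r_2e_2-r_5e_5)$, so $E[\nabla(WU)]=O(g)$ at $\beta$. Theorem
2 and a Taylor expansion give
\[
\bar U=(c-1)^2\kappa+O_p(n^{-1/2}+g\epsilon+\epsilon^2),\qquad
\bar V=(c-1)\kappa+O_p(n^{-1/2}+\epsilon).
\]
As $\sigma\ge n^{-1/4}$, we have $gn^{-3/8}\le g^2\sigma+n^{-1/2}$. Therefore
\begin{equation}
\bar U=(c-1)^2\kappa+O_p(g^2\sigma+n^{-1/2}),\qquad
\bar V=(c-1)\kappa+O_p(g\sigma+n^{-3/8}).\label{UV}
\end{equation}
If $\gamma=0$, then $\bar V=o_p(n^{-1/4})$. So $\tilde\gamma=0$, and hence
$\hat\gamma=0$, with probability tending to one. This is the second statement.

For the rates we may pass to subsequences. If $g=O(n^{-1/4})$, then
$\bar U=O_p(n^{-1/2})$, and the threshold on $\bar V$ gives
$\tilde\gamma=O_p(n^{-1/4})$. Thus $\hat\theta-\theta=O_p(n^{-1/4})$. If
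$gn^{1/4}\to\infty$, then (\ref{UV}) gives
$\bar V=(c-1)\kappa(1+o_p(1))$ and
$\bar U-(c-1)\bar V=O_p(g^2\sigma+n^{-1/2})$, so that
\begin{equation}
\tilde\theta-\theta=O_p(g\sigma+n^{-1/2}/g).\label{prel}
\end{equation}
If in addition $g\le n^{-1/4}\log n$, both this error and the radius
$|\tilde\gamma|/\log n$ are $O_p(n^{-1/4})$, as required.

There remains the case $g>n^{-1/4}\log n$. Here (\ref{prel}) is
$o_p(g/\log n)$. With probability tending to one, the ball of the third step
then lies between the balls with centre $\theta$ and radii $g/(2\log n)$ and
$2g/\log n$.

{\em (c) The Jacobian.} Let $\mathcal H$ be the real Hilbert space of complex
functions that are square integrable for the standard Normal distribution on
$\mathbb R^{kT}$. Let $z_X(u)=\exp(\mathrm iu'X)$, so that
$\langle z_X,z_{\tilde X}\rangle=\mathcal K(X,\tilde X)$. Define
$\Gamma d=E[z_X\nabla m(\theta)'d]$. We claim that, for some $\lambda>0$,
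\begin{equation}
\|\Gamma d\|\ge\lambda g\|d\|\quad
\mbox{for all $d$ and all members of $\mathcal P$.}\label{jac}
\end{equation}

Write the conditional mean of $\nabla m(\theta)$ on $B$ as $wS$, and write
$r_t=1-(c-1)s_t$ with $s_t=Aa_t/(1+Aca_t)$. By (\ref{trial}), $S$ is a
polynomial in $c$ and the $a_t,s_t,x_t$. It vanishes when $c=1$. Indeed, all
$r_t$ then equal 1, so the mean of $U(\beta^*)$ is of second order in
$\beta^*-\beta$, while $c^*-1$ and the mean of $(\Delta V)(\beta^*)$ both
vanish at $\theta^*=\theta$. Hence $S=(c-1)S_1$, where $S_1$ is continuous in
$(\theta,X,A)$, with $A$ in the compact interval $[0,\infty]$.

Two features of $S_1$ are needed. By Theorem 2, its last component is
$-c\Delta\phi$. Next, when $x_2=x_3$ we have, at every parameter value,
\[
m=-(c-1)a_1(a_1-a_5)(a_3-a_1)(a_3-a_5)(I_{15}-I_{25}).
\]
Since $r_1=r_2$ there, (\ref{trial}) gives
\begin{equation}
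S_1'd=a_1(a_1-a_5)(a_3-a_1)(a_3-a_5)\,r_1r_5\,(x_1-x_2)'d_\beta,\label{tie}
\end{equation}
where $d_\beta$ consists of the first $k$ components of $d$.

Suppose that (\ref{jac}) fails. Then there is a sequence of models with
$c\ne1$, and of unit vectors $d$, along which $\Gamma d/(c-1)\to0$. Along a
subsequence, $\theta$ and $d$ converge, and the bounded measures
$E[w1\{y_0=0,(X,A)\in\cdot\}]$ on $B\times[0,\infty]$ converge weakly to some
$\nu$. By (C1) and (C2), $\nu(O\times[e^{-K},e^K])>0$ for every nonempty open
$O\subset B$. In the limit, $\int z_XS_1'd\;\mathrm d\nu=0$. By uniqueness of
Fourier transforms,
\[
\int_{O\times[0,\infty]}S_1'd\;\mathrm d\nu=0\quad\mbox{for every such $O$.}
\]
If $d_\beta\ne0$, choose an interior point of $B$ with $x_2=x_3$,
$(x_1-x_2)'d_\beta\ne0$ and $a_1,a_3,a_5$ distinct. This is possible because
$\beta\ne0$. By (\ref{tie}) and continuity, $S_1'd$ has a constant strict sign
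on $O\times[0,\infty]$ for a neighbourhood $O$ of this point, which is a
contradiction. If $d_\beta=0$, choose $O$ on which $a_1,a_2,a_3,a_5$ are in a
fixed strict order. Then $S_1'd=\pm c\Delta\phi$ has constant sign, strictly
so for $0<A<\infty$, which is again a contradiction. This proves (\ref{jac}).

{\em (d) The third step.} Return to the case $g>n^{-1/4}\log n$. We have
$Q_n=\|\bar m\|^2$ with $\bar m=n^{-1}\sum_im_iz_{X_i}$. Computing second
moments shows that $\bar m(\theta)=O_p(n^{-1/2})$ and
$\nabla\bar m(\theta)=\Gamma+O_p(n^{-1/2})$. By (\ref{jac}) and a Taylor
expansion, with probability tending to one,
\[
\|\bar m(\theta^*)-\bar m(\theta)\|\ge\tfrac12\lambda g\|\theta^*-\theta\|
\quad\mbox{whenever}\quad\|\theta^*-\theta\|\le2g/\log n.
\]
When $\theta$ lies in the ball of the third step,
$\|\bar m(\hat\theta)\|\le\|\bar m(\theta)\|$. Hence
$\hat\theta-\theta=O_p(n^{-1/2}/g)$, which completes the proof of both uniform
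rates.

For a fixed distribution with $\gamma\ne0$, $\hat\theta$ is therefore interior
with probability tending to one. Also $d'Hd=\|\Gamma d\|^2>0$ for $d\ne0$.
Expanding the first-order condition gives
\[
\sqrt n(\hat\theta-\theta)
=-H^{-1}n^{-1/2}\sum_i\zeta(X_i)m_i(\theta)+o_p(1),
\]
and the Central Limit Theorem applies.\hfill$\Box$\bigskip

\noindent{\sc Proof of Theorem 4.} We offset a change in $\theta$ by a change
in the distribution of $\omega$, in the spirit of Chamberlain (2010). For a
binary word $z=(z_1,\ldots,z_t)$ with $0\le t\le T$ and $z_0=y_0$, let
\[
f_z=h^{N(z)}P(y_1=z_1,\ldots,y_t=z_t\mid\alpha,X,y_0).
\]
The empty word has $f_z=1$. Given $(X,y_0)$, the observed record is $z$ with
probability $E(f_z-f_{z0}-f_{z1})$ if $t<T$, and $E(f_z)$ if $t=T$. In
$\mathcal M$, for bounded $\theta$, these probabilities are bounded away from
zero. The squared Hellinger distance $\rho^2$ between two models, for one
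subject, is therefore at most a constant times the mean over $(X,y_0)$ of
$\max_z|E(f_z)-E^*(f_z)|^2$. The total variation distance for the sample is at
most $\sqrt n\,\rho$. Let $G$ be the uniform distribution on
$[-1,1]\times[1/4,1/2]^4$.

{\em Part (i).} For almost every $X$, the numbers $a_s$ and $ca_s$,
$1\le s<T$, are all distinct. The zeros and poles of the $r_s$, as rational
functions of $A$, are then all distinct. We show that for such $X$ the $f_z$
are linearly independent functions of $(\alpha,h)$ on the support of $G$.

Different counts give different monomials in $h$, so it suffices to consider
words with the same counts. These share their length $t$, last letter and
total score. By (\ref{fact}), we must prove the independence of the
corresponding products $\prod_{s\in Z}r_s$, where the sets
$Z\subset\{1,\ldots,t-1\}$ have a common size. If the size is $0$ or $t-1$,
there is one product. If it is $1$, the poles are distinct. If it is $t-2$,
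divide by $\prod_sr_s$ and use the poles of the $1/r_s$.

Only $t=5$ with $|Z|=2$ remains. Regard $Z$ as an edge on $\{1,2,3,4\}$.
Grouping the edges by $N_{11}$ gives the following classes.
\begin{center}
\begin{tabular}{cl}\hline
$(y_0,z_5)$ & classes\\ \hline
$(0,0)$ & $\{12,23,34\}$, $\{13,14,24\}$\\
$(1,1)$ & $\{12,14,34\}$, $\{13,23,24\}$\\
$(0,1)$ & $\{13\}$, $\{34\}$, $\{12,14,23,24\}$\\
$(1,0)$ & $\{24\}$, $\{12\}$, $\{13,14,23,34\}$\\ \hline
\end{tabular}
\end{center}
If a vertex $s$ lies on only one edge, the pole of $r_s$ forces that edge to
have coefficient zero in any linear relation. Removing such edges repeatedly
leaves nothing or a triangle. The products on a triangle are independent, as
seen by dividing by the product of its three $r_s$. This proves the
independence.

Let $f(\theta)$ be the vector of all $f_z$, and let $(\alpha,h)$ have
distribution $G$ under $\theta$. For almost every $(X,y_0)$, the vector
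\[
\lambda=\Big[\int f(\theta^*)f(\theta^*)'\,\mathrm dG\Big]^{-1}
\int[f(\theta)-f(\theta^*)]\,\mathrm dG
\]
is defined for $\theta^*$ near $\theta$ and tends to 0 as $\theta^*\to\theta$.
Call $(X,y_0)$ good if $\lambda$ is defined and $|\lambda'f(\theta^*)|\le1/2$
on the support of $G$. Under $\theta^*$, use the distribution
$[1+\lambda'f(\theta^*)]\,\mathrm dG$ at good points and $G$ elsewhere.

At good points all the $E(f_z)$ are unchanged, including the total mass.
Elsewhere they change by $O(\|\theta^*-\theta\|)$. The probability of the good
points tends to one, so $\rho^2=o(\|\theta^*-\theta\|^2)$. Thus $n\rho^2\to0$
at $\theta^*=\theta+Md/\sqrt n$ for every fixed $M$. A diagonal argument gives
$M_n\to\infty$ with the same property.

{\em Part (ii).} Let $\tilde h_{11}=ch_{11}$, and let $\tilde h_{jl}=h_{jl}$
otherwise. We now specify distributions for $(\alpha,\tilde h)$ on the support
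of $G$. For small $\gamma$ they define members of $\mathcal M$. For counts $N$
with sum $t$, put
\[
\Pi_t=\prod_{s=1}^t(1+Ab_s),\qquad
\varphi_N=\frac{\tilde h^NA^{N_{01}+N_{11}}}{\Pi_t},\qquad
\Lambda_s=\frac{Ab_s}{1+Ab_s}.
\]
Since $(1+Ab_s)/(1+Acb_s)=1-\gamma\Lambda_s+O(\gamma^2)$, we have uniformly
\begin{equation}
f_z=\Big(\prod_{s=1}^tb_s^{z_s}\Big)\varphi_{N(z)}
\Big(1-\gamma\sum_{s=1}^tz_{s-1}\Lambda_s\Big)+O(\gamma^2).\label{exp}
\end{equation}
The functions $\varphi_NA^j/\Pi_t$, for all attainable $N$ and $0\le j\le t$,
are linearly independent for every $X$. Their Gram matrix under $G$ is
continuous in $X$, so its inverse is bounded on bounded sets. There is
therefore a linear combination $\psi$ of them, bounded uniformly in $(X,y_0)$,
such that
\[
\int\varphi_N\frac{A^j}{\Pi_t}\,\psi\,\mathrm dG
=\int\varphi_N\Big(\frac{A^j}{\Pi_t}-1\{j=0\}\Big)\mathrm dG.
\]
By linearity,
$\int\varphi_N\chi\psi\,\mathrm dG=\int\varphi_N[\chi-\chi(0)]\,\mathrm dG$
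whenever $\chi(A)\Pi_t$ is a polynomial of degree at most $t$. Taking $\chi=1$
and $\chi=\Lambda_s$, $s\le t$, gives
\[
\int\varphi_N\psi\,\mathrm dG=0,\qquad
\int\varphi_N\Lambda_s\psi\,\mathrm dG=\int\varphi_N\Lambda_s\,\mathrm dG.
\]
In particular, the empty word gives $\int\psi\,\mathrm dG=0$.

Fix $\tau\in(0,1/2)$ with $\tau|\psi|\le1/2$. Compare the model with state
dependence $\gamma$ and distribution $G$ with the one that has
$\gamma/(1-\tau)$ and $(1-\tau\psi)\,\mathrm dG$. By (\ref{exp}), the terms of
order zero and one in $E(f_z)$ coincide, so $\rho=O(\gamma^2)$. Take
$\gamma=\varepsilon n^{-1/4}$, with $\varepsilon\in(0,1/2)$ so small that the
total variation distance for the sample is at most $1/2$. The two parameter
values differ by more than $\tau\varepsilon n^{-1/4}$. Any estimator misses
one of them by at least half this amount with probability at least
$1/4$.\hfill$\Box$\bigskip

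\noindent{\sc Proof of Theorem 5.} Let $S\subset\{1,\ldots,T-1\}$ consist of
four pairwise nonadjacent occasions. Suppose that there is a set
$S'\subset\{1,\ldots,T-1\}$ of five occasions, none equal or adjacent to a
member of $S$. Consider the records whose only ones are at distinct $i,j\in S$
and at $l\in S'$. They all have the same counts. By (\ref{fact}), their
probabilities form a $6\times5$ matrix with entries
\begin{equation}
\kappa_i\kappa_j\kappa_l\int r_ir_jr_l\,\mathrm d\mu(A),\qquad
\kappa_t=b_t\,\frac{g_t(0,1)g_{t+1}(1,0)}{g_t(0,0)g_{t+1}(0,0)},\label{mat}
\end{equation}
where $\mu$ is a finite measure on $(0,\infty)$ with at least five support
points.

{\em (a) The column space.} Let $\mathcal V\subset\mathbb R^6$ be the span of
the vectors $(\kappa_i\kappa_jr_ir_j)_{i<j}$ as $A$ varies. Every linear
combination $f$ of the $r_ir_j$ has the form $p(A)/\prod_{i\in S}(1+Aca_i)$,
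with $\deg p\le4$ and $f(0)=c^2f(\infty)$. Hence $\dim\mathcal V\le4$, and the
same holds for $\mathcal V^*$. The three products on a triangle in $S$ are
independent, and some product involving the fourth occasion has a new pole.
Thus $\dim\mathcal V=4$.

Suppose that $\int fr_l\,\mathrm d\mu=0$ for all $l\in S'$. By counting
dimensions, these five $r_l$ span all functions $\tilde f$ with denominator
$\prod_{l\in S'}(1+Aca_l)$, numerator of degree at most five, and
$\tilde f(0)=c\tilde f(\infty)$. One such function is
\[
\tilde f=\frac{p(A)(1+\lambda A)}{\prod_{l\in S'}(1+Aca_l)},\qquad
\lambda=\frac{c\prod_{l\in S'}ca_l}{\prod_{i\in S}ca_i}>0.
\]
Then $\int f\tilde f\,\mathrm d\mu=0$ forces $p$ to vanish at five points, so
$f=0$. The column space of (\ref{mat}) is therefore $\mathcal V$. It is also
contained in $\mathcal V^*$, so $\mathcal V=\mathcal V^*$.

It follows that $c^*\ne1$ and that the $a_i^*$, $i\in S$, are distinct.
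Otherwise $r_i^*=r_j^*$ for some $i\ne j$, and the equality of the two spaces
would make $r_i/r_j$ constant.

{\em (b) Recovering the parameters.} Consider the map
$\Phi:A\mapsto[\kappa_ir_i(A)]_{i\in S}$ from the complex projective line to
projective three-space. After clearing denominators, its coordinates are forms
of degree four with no common zero. The degree of the image thus divides four.
The image is irreducible and lies in no plane, since the $r_i$ are
independent, so its degree is at least three. It is therefore a quartic, and
$\Phi$ is birational onto it. The same is true of $\Phi^*$.

The orthogonal complement of $\mathcal V$ gives two independent quadrics that
contain both images. These quadrics are irreducible, because the images are
not planar. By B\'ezout's theorem their intersection has degree at most four,
so the two images coincide. Hence $\Phi=\Phi^*\circ\sigma$ for a M\"obius map
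$\sigma$.

The pole $p_i=-1/(ca_i)$ is the only point that $\Phi$ sends to the $i$th
coordinate vertex, so $\sigma(p_i)=p_i^*$. The divisor of $r_i/r_j$ is
$[cp_i]-[p_i]-[cp_j]+[p_j]$. Comparing it with that of $r_i^*/r_j^*$ gives
$\sigma(cp_i)=c^*p_i^*$. The M\"obius maps $\sigma(cA)$ and $c^*\sigma(A)$
agree at four points, and hence everywhere. Thus $\sigma$ preserves the set of
fixed points $\{0,\infty\}$, and $\sigma(A)$ is a multiple of $A^s$ with
$s=\pm1$. Consequently $c^*=c^s$ and $a_i^*\propto a_i^s$ on $S$. Evaluating
at $A=0$ gives $\kappa_i^*\propto\kappa_i$ on $S$.

{\em (c) Linking the occasions.} Since $T\ge15$, we may take
$S=\{j,j+2,j+4,j+6\}$ for $1\le j\le T-7$, and also $S=\{1,3,5,8\}$. Each
choice excludes at most nine occasions from $S'$. Through their overlaps these
sets connect all of $1,\ldots,T-1$. The sign $s$ is common to them, because
$c^*=c^s$ and $c\ne1$. This proves the first claim. Under (\ref{sel}),
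$\kappa_t=b_t$, so $b_t^*\propto b_t$ for $1\le t<T$. As $b_2\ne b_3$, the
sign is positive.\hfill$\Box$\bigskip

\noindent{\sc Proof of Theorem 6.} Say that a block has type $(e,l)$ if its
responses are $\eta_e$, followed by $l$, followed by $q$ zeros. Such a block,
placed $j$th in a round and preceded by $q$ zeros, has probability
$p_\omega(l\mid\eta_e,\xi_j)$ times a positive factor that does not depend on
$j$. Its contribution to the word counts depends only on its type.

Let $\sigma$ and $\tau$ be bijections from $\{1,\ldots,J\}$ to the types,
regarded as permutations through the ordering of the columns of $F_\omega$.
The complete record with these types in the two rounds has probability
\[
P(\sigma,\tau)=E\Big[w(\omega)\prod_jF_\omega(j,\sigma(j))
\prod_jF_\omega(j,\tau(j))\Big],
\]
where $w>0$ does not depend on $\sigma$ or $\tau$.

Since probabilities sum to one, every row of $F_\omega$ is orthogonal to the
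vector with entries $(-1)^e$. The vector of cofactors of the last row is
orthogonal to the first $J-1$ rows, and it is nonzero exactly when they are
independent. Its entries are therefore $(-1)^eD(\omega)$ for a scalar $D$ that
is nonzero exactly in that case. Expanding the cofactors gives
\[
S_{el}:=(-1)^e\sum_{\sigma:\,\sigma(J)=(e,l)}\ \sum_{l'}\
\sum_{\tau:\,\tau(J)=(0,l')}
\mathrm{sgn}(\sigma)\,\mathrm{sgn}(\tau)\,P(\sigma,\tau)
=E[wD^2p_\omega(l\mid\eta_e,\xi_J)].
\]
The ratio $S_{el}/\sum_{l'}S_{0l'}$ is determined by the complete records. It
equals the stated average with $v=wD^2/E(wD^2)$.\hfill$\Box$

\section*{References}
{\small\begin{description}\itemsep0pt
\item Bartolucci, F. and Nigro, V. (2007): ``Approximate conditional inference
for panel logit models allowing for state dependence and unobserved
heterogeneity'', arXiv:math/0702774.
\item Bartolucci, F. and Nigro, V. (2012): ``Pseudo conditional maximum
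likelihood estimation of the dynamic logit model for binary panel data'',
{\em Journal of Econometrics}, 170, 102--116.
\item Bierens, H. J. (1982): ``Consistent model specification tests'',
{\em Journal of Econometrics}, 20, 105--134.
\item Bonhomme, S. (2012): ``Functional differencing'', {\em Econometrica},
80, 1337--1385.
\item Chamberlain, G. (1985): ``Heterogeneity, omitted variable bias, and
duration dependence'', in {\em Longitudinal Analysis of Labor Market Data},
Ed. Heckman J. J. and Singer B. Cambridge University Press.
\item Chamberlain, G. (2010): ``Binary response models for panel data:
identification and information'', {\em Econometrica}, 78, 159--168.
\item Dano, K. (2023): ``Transition probabilities and moment restrictions in
dynamic fixed effects logit models'', arXiv:2303.00083.
\item Dano, K., Honor\'e, B. E. and Weidner, M. (2026): ``Dynamic panel
multinomial logit models'', arXiv:2610.17104.
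\item D'Haultf\oe uille, X. (2010): ``A new instrumental method for dealing
with endogenous selection'', {\em Journal of Econometrics}, 154, 1--15.
\item Diggle, P. and Kenward, M. G. (1994): ``Informative drop-out in
longitudinal data analysis'', {\em Applied Statistics}, 43, 49--93.
\item Dobronyi, C., Gu, J., Kim, K. and Russell, T. M. (2021, revised 2026):
``Identification of dynamic panel logit models with fixed effects'',
arXiv:2104.04590.
\item Fitzgerald, J., Gottschalk, P. and Moffitt, R. (1998): ``An analysis of
sample attrition in panel data: the Michigan Panel Study of Income Dynamics'',
{\em Journal of Human Resources}, 33, 251--299.
\item Heckman, J. J. (1981): ``Heterogeneity and state dependence'', in
{\em Studies in Labor Markets}, Ed. Rosen S. University of Chicago Press.
\item Hirano, K., Imbens, G. W., Ridder, G. and Rubin, D. B. (2001):
``Combining panel data sets with attrition and refreshment samples'',
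{\em Econometrica}, 69, 1645--1659.
\item Honor\'e, B. E. and Kyriazidou, E. (2000): ``Panel data discrete choice
models with lagged dependent variables'', {\em Econometrica}, 68, 839--874.
\item Honor\'e, B. E. and Weidner, M. (2025): ``Moment conditions for dynamic
panel logit models with fixed effects'', {\em Review of Economic Studies};
arXiv:2005.05942.
\item Kitazawa, Y. (2022): ``Transformations and moment conditions for dynamic
fixed effects logit models'', {\em Journal of Econometrics}, 229, 350--362.
\item Rathouz, P. J. (2004): ``Fixed effects models for longitudinal binary
data with drop-outs missing at random'', {\em Statistica Sinica}, 14,
969--988.
\item Skrondal, A. and Rabe-Hesketh, S. (2014): ``Protective estimation of
mixed-effects logistic regression when data are not missing at random'',
{\em Biometrika}, 101, 175--188.
\end{description}}

\end{document}
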